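\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\tilde{\mathsf{E}}}

\title{A Short Proof of the Structural Theorem for Optimal Causal Coding-Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Markov source that is encoded causally, sent over a memoryless channel with noiseless feedback, and decoded causally over a finite horizon. The alphabets are Borel spaces, all Borel encoders and decoders are allowed, and the additive cost is nonnegative and may involve the decoder's previous decision. The structural theorem of Gorantla and Coleman says that if the infima in the associated dynamic program are attained, then some optimal scheme uses only the current source symbol, one earlier decision, and the decoder's posterior belief. We give a short proof, which does not need the measurability hypothesis of the original statement. The usual route first shows that the encoder may forget past source symbols, and then builds a controlled Markov chain of beliefs. We replace both steps by one substitution: the oldest source symbol is written as a function of its successor and an independent seed, and the seed is frozen. We also show that the theorem can fail if the encoder's maps are confined to an arbitrary subclass, and we extend it to Borel-parametrized subclasses when the constraint is imposed in a form that survives substitution.
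\end{abstract}

\section{\bf Introduction}\label{sec:intro}
When two agents cooperate in real time across a noisy channel, each accumulates a record that grows without bound. A structural theorem says which part of that record can be discarded. In causal coding of a Markov source $W$ with feedback of the channel outputs $Y$, there are two records, and they are traditionally treated one after the other:
\begin{enumerate}
\item[(a)] {\it The private record.} Fix the decoder, solve the encoder's decision problem, and conclude that the encoder can ignore past source symbols.
\item[(b)] {\it The common record.} For such encoders, show that the decoder's belief is a controlled Markov chain, and conclude from Markov decision theory that it can replace the past outputs.
\end{enumerate}
Gorantla and Coleman \cite[Theorem IV.3]{GC} state the resulting theorem for general alphabets and for costs of the form $\rho(w_i,z_{i-1},z_i)+\alpha\eta(x_i)$, where $x_i$ is the channel input and $z_i$ is the decoder's decision. In this paper we prove their theorem by comparing an arbitrary scheme directly with the value of the dynamic program. The scheme is never reduced to a memoryless one, and its belief process is never studied.

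\subsection{\bf Example: An Encoder that Sends an Old Symbol}\label{sec:example}
Let $W$ be a stationary binary chain that flips with probability $1/4$, let the channel be noiseless, and let the encoder send $X_1=0$ and $X_2=W_1$. For a fixed past, $X_2$ is a constant function of $W_2$. Bayes' rule applied to a constant map leaves the belief about $W_2$ uniform. The true posterior, however, puts mass $3/4$ on $Y_2$. So freezing the past does not turn an encoder into a control for the belief, because the past is correlated with the present.

Now run the source backward. We have $W_1=W_2\oplus U$, where the flip $U$ is {\it independent} of $W_2$. Given $U=u$, the encoder is the map $w\mapsto w\oplus u$ of the current symbol, the law of $W_2$ is unchanged, and Bayes' rule applies. Freezing $U$ in place of $W_1$ is the whole idea of the proof.

\subsection{\bf Related Work}
Step (a) goes back to Witsenhausen \cite{Wit}. It can be obtained from Blackwell's theorem on memoryless strategies \cite{Bla}, or from a Markov decision problem for the encoder as in \cite{MT}. Walrand and Varaiya \cite{WV} carried out (a) and (b) for finite alphabets, with a dynamic program for each. The same division appears in \cite{Yuk} for Polish sources, in \cite{KM} for variable rates, and in \cite{WLY} for noisy channels. Step (b) was developed into the common information approach in \cite{NMT}, and a general theory of both compressions for finite teams is given in \cite{TOT}.

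The state, the control and the recursion used below are those of \cite{GC}, as is the aim of using only one dynamic program. The proof in \cite{GC} freezes the past source symbols and updates the belief with the resulting map (Lemmas III.1 and IV.2 there). Section~\ref{sec:example} shows that this update can be wrong for an encoder with memory. That proof therefore still needs step (a), in addition to the dynamic programming theorem that it cites.

The ingredients of our argument are classical. Derman and Strauch \cite{DS} replace memory by randomization, and Feinberg \cite{Fei} shows that nonrandomized Markov policies suffice in Borel models. The closest argument in coding is that of Kaspi and Merhav \cite{KM}. They prove (a) by passing to stochastic encoders and then to extreme points, within two-stage and three-stage lemmas, and they prove (b) separately. Writing the cost of a policy as a linear function of the belief is standard for partially observed problems \cite{SS}, and so is the verification that a minimizing policy attains the value. Our contribution is to make the backward substitution inside the Bellman induction, in all later encoders at once. We have not seen this arrangement elsewhere.

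\subsection{\bf Paper Outline and Main Results}
{\bf Section~\ref{sec:defns}} fixes notation and states the three measure-theoretic facts that we cite. No theorem about coding, filtering or Markov decision processes is assumed.

{\bf Section~\ref{sec:setup}} describes the problem: Borel alphabets, a finite horizon, nonnegative Borel costs, and arbitrary Borel policies.

{\bf Section~\ref{sec:main}} proves, for this problem:
\begin{itemize}
\item that no policy costs less than the value of the dynamic program;
\item that a belief-based policy achieves this value if the infima in the program are attained.
\end{itemize}

{\bf Section~\ref{sec:restricted}} treats restricted classes of encoder maps, which the wording of \cite{GC} also permits. It gives:
\begin{itemize}
\item a binary example in which the theorem, read with an arbitrary class, is false;
\item a version for parametrized classes and substitution-stable encoders, with the same proof.
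\end{itemize}

{\bf Section~\ref{sec:discussion}} concludes, and an appendix proves a routine selection lemma.

\section{\bf Definitions and Notations}\label{sec:defns}
{\bf Probabilistic Notation:}
\begin{itemize}
\item We write $a_i^j=(a_i,\ldots,a_j)$, which is empty if $j<i$, and $a^j=a_1^j$.
\item A Borel space is a nonempty Borel subset of a Polish space. The probability measures on a Borel space $\sA$ form a Borel space $\cP(\sA)$ under weak convergence.
\item Costs take values in $[0,\infty]$, with $0\cdot\infty=0$. They are never subtracted.
\item A function $h:\sA\to[0,\infty]$ is {\it lower semianalytic} if every set $\{h<c\}$ is analytic.
\end{itemize}
{\bf Standard Facts on Borel Spaces:}
\begin{itemize}
\item {\it (F1) Disintegration} \cite[Prop.~7.27]{BS}. There is a Borel map $(\mu,a)\mapsto\mu(\cdot|a)$ from $\cP(\sA\times\sB)\times\sA$ to $\cP(\sB)$ that gives, for each $\mu$, a conditional law of the second coordinate given the first.
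\item {\it (F2) Functional representation} \cite[Lemma 3.22]{Kal}, applied to a conditional law. Any random pair $(A,B)$ has the same law as $(\psi(B,U),B)$ for some Borel $\psi$, where $U$ is uniform on $[0,1]$ and independent of $B$.
\item {\it (F3) Selection} \cite[Lemmas 7.27, 7.30, Props.~7.47, 7.48, 7.50]{BS}. The lower semianalytic functions include the nonnegative Borel functions and are universally measurable. They are closed under sums, Borel changes of variable, integration against Borel kernels, and infima over one variable. If $h$ is lower semianalytic on $\sA\times\sB$ and $\inf_b h(a,b)$ is attained for every $a$, then there is a universally measurable minimizer $\sA\to\sB$. For any $\mu\in\cP(\sA)$, it agrees $\mu$-a.e.\ with a Borel map.
\end{itemize}

\section{\bf Problem Setup}\label{sec:setup}
The source, input, output and decision alphabets $\sW,\sX,\sY,\sZ$ are Borel spaces. The pair $(W_0,Z_0)$ has a given law, and both agents know $Z_0$. At each time $i\ge1$, the variables $W_i,X_i,Y_i,Z_i$ are generated in that order.

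{\bf The source and the channel:}\\
Given everything generated earlier, $W_i$ has law $Q(\cdot|W_{i-1})$ and $Y_i$ has law $P(\cdot|X_i)$. Here $Q$ and $P$ are Borel kernels.

{\bf The causal encoder and decoder:}\\
A policy $\pi$ is any sequence of Borel maps
\[
X_i=e_i(Z_0,W_0^i,Y^{i-1}),\qquad Z_i=d_i(Z_0,Y^i),\qquad 1\le i\le n.
\]
The encoders of \cite{GC} do not see $W_0$. Allowing it only enlarges the set of competitors, since our optimal policy does not use it.

{\bf Belief update:}\\
The belief $B_i$ is the conditional law of $W_i$ given $(Z_0,Y^i)$. For $b\in\cP(\sW)$, put $\Phi b=\int Q(\cdot|w)\,b(dw)$. For a Borel map $f:\sW\to\sX$, factor the joint law of the next symbol and the next output in both orders:
\begin{equation}\label{eq:bayes}
m_{b,f}(dw,dy)\triangleq\Phi b(dw)\,P(dy|f(w))=P_\Lambda(dy|b,f)\,\Lambda(b,y,f)(dw).
\end{equation}
Here $P_\Lambda$ is the output marginal, and the nonlinear filter $\Lambda(b,y,f)=m_{b,f}(\cdot|y)$ is given by (F1). No densities are assumed.

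{\bf Additive cost function:}\\
For nonnegative Borel functions $\rho,\eta$ and a constant $\alpha\ge0$, let
\begin{equation}\label{eq:cost}
J_\pi=\E_\pi\sum_{i=1}^n\big[\rho(W_i,Z_{i-1},Z_i)+\alpha\eta(X_i)\big].
\end{equation}

\begin{definition}
A policy is optimal if it minimizes $J_\pi$ over all policies.
\end{definition}

\section{\bf Main Structural Results}\label{sec:main}
As in \cite{GC}, we group $Z_i$ with $X_{i+1}$, since both are chosen after $Y_i$ is seen. For $0\le i\le n$, stage $i$ costs
\[
G_i=\rho_i(W_i,Z_{i-1},Z_i)+\eta_i(X_{i+1}),
\]
where $\rho_i=\rho$ for $i\ge1$ and $\eta_i=\alpha\eta$ for $i<n$. At the last stage $\eta_n=0$, so $X_{n+1}$ is a free dummy input. At the first stage $Z_0$ is given and only the encoder is optimized, as in \cite[App.~E]{GC}. To express this, put $Z_{-1}=Z_0$, and let $\rho_0(w,z,z')$ be $0$ if $z'=z$ and $\infty$ otherwise. Then $J_\pi=\E_\pi\sum_{i=0}^nG_i$.

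A state is a pair $s=(z,b)\in\sS=\sZ\times\cP(\sW)$, and we write $S_i=(Z_{i-1},B_i)$. A control is a Borel map $f:\sW\to\sX$ together with a decision $z'\in\sZ$. The dynamic program is $V_{n+1}=0$ and, for $i=n,\ldots,0$,
\begin{align}
\bar g_i(s,f,z')&=\int\rho_i(w,z,z')\,b(dw)+\int\eta_i(f(w))\,\Phi b(dw),\nonumber\\
T_i(s,f,z')&=\bar g_i(s,f,z')+\int V_{i+1}\big(z',\Lambda(b,y,f)\big)\,P_\Lambda(dy|b,f),\nonumber\\
V_i(s)&=\inf_{f,z'}T_i(s,f,z').\label{eq:dp}
\end{align}
Our first lemma says that these integrals make sense and that minimizers can be chosen measurably.

\begin{lemma}\label{lem:select}
Each $V_i$ is universally measurable. If the infimum in \eqref{eq:dp} is attained for every $s$, then for each $\mu\in\cP(\sS)$ there are Borel maps $\bar e:\sW\times\sS\to\sX$ and $\bar d:\sS\to\sZ$ such that $(\bar e(\cdot,s),\bar d(s))$ attains it for $\mu$-a.e.\ $s$.
\end{lemma}
This is an application of (F3), given in the Appendix.

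We turn to the main step. A {\it tail policy} $\sigma$ from stage $i$ is a policy for the system started at time $i$. It consists of Borel maps
\[
Z_j=d_j(Y_{i+1}^j),\qquad X_{j+1}=e_{j+1}(W_i^{j+1},Y_{i+1}^j),\qquad i\le j\le n.
\]
In particular, its first decision $d_i$ is a constant. Let $C_\sigma(z,w)$ be the expectation of $G_i+\cdots+G_n$ when the system starts from $Z_{i-1}=z$ and $W_i=w$, and let
\[
J_\sigma(z,b)=\int C_\sigma(z,w)\,b(dw).
\]

\begin{lemma}\label{lem:lower}
Every tail policy $\sigma$ from stage $i$ satisfies $J_\sigma(s)\ge V_i(s)$ for all $s\in\sS$.
\end{lemma}
\begin{IEEEproof}
We use backward induction on $i$. At $i=n+1$ both sides are zero. For $i\le n$, fix $\sigma$ and $s=(z,b)$, and put $z'=d_i$.

Apply (F2) to the pair $(W_i,W_{i+1})$, where $W_i\sim b$. Without changing the law of the trajectory, we may draw $W_{i+1}\sim\Phi b$ and a uniform seed $U$ independently, set
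\[
W_i=\psi(W_{i+1},U),
\]
and then run the system forward with the kernels $Q$ and $P$.

Given $U=u$, the first input is $f_u(W_{i+1})$, where $f_u(w)=e_{i+1}(\psi(w,u),w)$. By independence, $(W_{i+1},Y_{i+1})$ then has law $m_{b,f_u}$. Substituting $w_i=\psi(w_{i+1},u)$ and $y_{i+1}=y$ in all the later maps of $\sigma$ gives a tail policy $\sigma^{u,y}$ from stage $i+1$. Given $(U,W_{i+1},Y_{i+1})=(u,w,y)$, the rest of the system is $\sigma^{u,y}$ started from $(z',w)$. Hence
\begin{align}
J_\sigma(s)&=\int_0^1\Big[\bar g_i(s,f_u,z')+\int C_{\sigma^{u,y}}(z',w)\,m_{b,f_u}(dw,dy)\Big]du\label{eq:one}\\
&=\int_0^1\Big[\bar g_i(s,f_u,z')+\int J_{\sigma^{u,y}}\big(z',\Lambda(b,y,f_u)\big)\,P_\Lambda(dy|b,f_u)\Big]du.\label{eq:two}
\end{align}
In \eqref{eq:one}, the term $\E\rho_i(W_i,z,z')$ is computed directly from $W_i\sim b$, and the other costs are computed by conditioning on $U$. The function $C_{\sigma^{u,y}}(z',w)$ is Borel in $(u,y,w)$, being an iterated integral against Borel kernels. Equation \eqref{eq:two} follows from \eqref{eq:bayes}.

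By the induction hypothesis, the bracket in \eqref{eq:two} is at least $T_i(s,f_u,z')\ge V_i(s)$ for every $u$.
\end{IEEEproof}

We can now prove the structural theorem \cite[Theorem IV.3]{GC}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, suppose that the infimum in \eqref{eq:dp} is attained for every $s\in\sS$ and $0\le i\le n$. Then there is an optimal policy of the form
\begin{equation}\label{eq:form}
X_{i+1}=\bar e_{i+1}(W_{i+1},Z_{i-1},B_i),\qquad Z_i=\bar d_i(Z_{i-1},B_i),
\end{equation}
with Borel maps $\bar e_{i+1}$ and $\bar d_i$. Its cost is $\E V_0(S_0)$.
\end{theorem}
\begin{IEEEproof}
Given $Z_0$, any policy $\pi$ is a tail policy from stage $0$ with $W_0\sim B_0$. So $J_\pi\ge\E V_0(S_0)$ by Lemma~\ref{lem:lower}.

To attain this bound, we build \eqref{eq:form} forward in time. The stages before $i$ determine $S_i$ as a Borel function of $(Z_0,Y^i)$, and they determine its law $\mu$. Take $\bar e_{i+1}$ and $\bar d_i$ from Lemma~\ref{lem:select} for this $\mu$. At $i=0$ we may take $\bar d_0(z,b)=z$, since every other choice costs $\infty$.

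Put $F=\bar e_{i+1}(\cdot,S_i)$. Given $(Z_0,Y^i)$, the symbol $W_i$ has law $B_i$ and the pair $(W_{i+1},Y_{i+1})$ has law $m_{B_i,F}$. By \eqref{eq:bayes} we may take $B_{i+1}=\Lambda(B_i,Y_{i+1},F)$, and so almost surely
\[
\E\big[G_i+V_{i+1}(S_{i+1})\,\big|\,Z_0,Y^i\big]=T_i(S_i,F,Z_i)=V_i(S_i).
\]
Taking expectations and substituting successively for $i=0,\ldots,n$ gives $\E V_0(S_0)=\E\sum_{i=0}^nG_i$.
\end{IEEEproof}

\begin{remark}
The statement in \cite{GC} also assumes that the $V_i$ are universally measurable. By Lemma~\ref{lem:select}, this is automatic.
\end{remark}

\begin{remark}
For finite alphabets there are finitely many controls and finitely many reachable states. The infima are then attained and Lemma~\ref{lem:select} is not needed. If $\rho$ does not depend on $z_{i-1}$, that coordinate can be dropped from the state. Lemma~\ref{lem:lower} and the proof above thus give the theorem of \cite{WV}.
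\end{remark}

\section{\bf Restricted Encoder Classes}\label{sec:restricted}
In \cite{GC}, the control $f$ ranges over an unspecified class $\sE$ of Borel maps $\sW\to\sX$. An encoder is admitted if its {\it sections}, the maps of the current symbol obtained by fixing all other arguments, lie in $\sE$. Theorem~\ref{thm:main} is the case where $\sE$ contains all Borel maps. It cannot be extended to every class.

\begin{example}\label{ex:false}
Take the source and channel of Section~\ref{sec:example}, with $n=2$, $\sZ=\{0,1\}$, $Z_0=0$, $\eta=0$ and $\rho(w,z,z')=1_{\{w\ne z'\}}$. Let $\sE$ consist of the two constant maps. The control set is finite, so the infima are attained and the value functions are Borel.

The encoder $X_1=0$, $X_2=W_1$ has constant sections. With $Z_i=Y_i$, it costs $\frac12+\frac14=\frac34$. An encoder of the form \eqref{eq:form} with constant sections produces deterministic outputs, so it costs $\frac12+\frac12=1$ with any decoder. No admitted policy of the form \eqref{eq:form} is optimal.
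\end{example}

The proof of Lemma~\ref{lem:lower} shows the remedy: the constraint should survive the substitution of functions, and not only constants, for the past symbols.

\begin{definition}
A nonempty class $\sE$ is {\rm parametrized} if there are a Borel space $\Theta$ and maps $f_\theta\in\sE$, jointly Borel in $(\theta,w)$, such that for every $f\in\sE$ and $\nu\in\cP(\sW)$ some $f_\theta$ equals $f$ $\nu$-a.e.

An encoder is {\rm $\sE$-stable} if the map $w\mapsto e_j(z_0,\phi(w),w,y^{j-1})$ lies in $\sE$ for all $j$, $z_0$, $y^{j-1}$ and all Borel $\phi:\sW\to\sW^j$. Stability of tail policies is defined in the same way.
\end{definition}

\begin{corollary}\label{cor:restricted}
Let $\sE$ be parametrized, restrict $f$ to $\sE$ in \eqref{eq:dp}, and suppose that all the infima are attained. Then a policy of the form \eqref{eq:form} is optimal among the policies with $\sE$-stable encoders.
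\end{corollary}
\begin{IEEEproof}
In Lemma~\ref{lem:lower}, stability of $\sigma$ gives $f_u\in\sE$. Each $\sigma^{u,y}$ is stable, because substitutions compose. The Appendix proves Lemma~\ref{lem:select} for any parametrized class, with $\bar e(\cdot,s)\in\sE$ for all $s$. The resulting encoder ignores past source symbols, so it is stable. The proof of Theorem~\ref{thm:main} now applies unchanged.
\end{IEEEproof}

The corollary covers two kinds of restriction:
\begin{itemize}
\item {\it Pointwise constraints.} Let $\sE$ be the Borel maps whose graphs lie in a Borel set $\Gamma\subset\sW\times\sX$, and suppose it contains some $f^0$. The identity encoder of \cite[Sec.~VII-A]{GC} is an instance. To parametrize $\sE$, take the family in the Appendix and replace $f_\theta(w)$ by $f^0(w)$ wherever $(w,f_\theta(w))\notin\Gamma$. Every encoder admitted in \cite{GC} is stable, so the theorem holds as stated there.
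\item {\it Borel spaces of maps.} Let $\sE$ be a Borel space on which $(f,w)\mapsto f(w)$ is Borel, such as a closed equicontinuous family between compact alphabets. It parametrizes itself. The stable encoders include all admitted encoders that ignore past source symbols, which is the case that the argument of \cite{GC} treats.
\end{itemize}

\section{\bf Discussion and Conclusion}\label{sec:discussion}
Given the present symbol, the past of a Markov source is only a supply of independent randomness. The cost of a policy is an average over that randomness, and an average is at least an infimum. Lemma~\ref{lem:lower} applies this observation once per stage. It takes the place of the encoder's separate decision problem, the controlled Markov property of the beliefs of a general policy, and the theorem that Markov policies are optimal. What remains is to follow the minimizers and apply Bayes' rule.

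We have treated only the structural theorem of \cite{GC}, for the nonnegative costs of its problem setup. The results of that paper on the information gain cost, which takes both signs, and on inverse optimal control are separate statements.

\appendix[Proof of Lemma~\ref{lem:select}]
\begin{IEEEproof}
We first parametrize the class of all Borel maps. Let $\Theta=\cP(\sW\times\sX)$ and fix $x_0\in\sX$. Put $f_\theta(w)=x$ if $\theta(\cdot|w)$ is the point mass $\delta_x$, and $f_\theta(w)=x_0$ if it is not a point mass. This is jointly Borel by (F1), since $x\mapsto\delta_x$ is a homeomorphism onto a Borel subset of $\cP(\sX)$. If $W\sim\nu$ and $\theta$ is the law of $(W,f(W))$, then $f_\theta=f$ $\nu$-a.e.

The rest of the proof uses only this property of the family $(f_\theta)$. Suppose that $V_{i+1}$ is lower semianalytic, as $V_{n+1}$ is. Then $T_i(s,f,z')$ is well defined, and it is unchanged when $f$ is altered on a $\Phi b$-null set. Therefore
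\[
V_i(s)=\inf_{\theta,z'}T_i(s,f_\theta,z'),
\]
and this infimum is attained whenever the one in \eqref{eq:dp} is.

The law $m_{b,f_\theta}$ is Borel in $(b,\theta)$. Hence $P_\Lambda(\cdot|b,f_\theta)$ is a Borel kernel, and $\Lambda(b,y,f_\theta)$ is jointly Borel by (F1). The function $\bar g_i(s,f_\theta,z')$ is Borel as well. By (F3), $T_i(s,f_\theta,z')$ is lower semianalytic in $(s,\theta,z')$, and so is $V_i$ in $s$. This proves the first claim by induction.

If the infimum is always attained, (F3) gives a Borel map $s\mapsto(\theta(s),\bar d(s))$ that attains it $\mu$-a.e. Put $\bar e(w,s)=f_{\theta(s)}(w)$.
\end{IEEEproof}

\end{document}
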